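# The price of an unknown bias span in average-reward regret minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret against a benchmark policy in an average-reward Markov Decision Process (MDP) when the bias span $H$ of that policy is unknown. For a learner choosing among $K$ given policies, the existing $\sqrt T$ guarantee needs either a bound on $H$ or a horizon exponential in $H$. We characterize the attainable guarantees up to universal constants. The minimax regret is of order $\sqrt{HKT}$ when $H$ is known. Otherwise, a learner with regret $B$ against policies of span $1$ must suffer regret of order $\min\{T,\,B+HKT/B\}$ against policies of span $H$, and a simple index rule attains this trade-off. In particular, $H\sqrt{KT}$ is attainable without prior knowledge and $\sqrt{HKT}$ is not. For a learner that competes with all policies of a tabular MDP, we prove the same trade-off with $SA$ in place of $K$, up to logarithmic factors and a burn-in period. The oracle inequalities available with a generative model therefore lose a factor $\sqrt H$ online. Finally, we show that adapting to the largest span among $K$ policies costs only a logarithmic factor in the leading term.

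## 1 Introduction

In average-reward reinforcement learning, an agent acts along a single trajectory, and a policy is judged by its long-run reward per step. A policy that is good in this sense may still earn little for a long time. Its bias span measures how large this temporary shortfall can be, and so tells the agent how long to persevere. Many algorithms take a bound on the span as an input. This paper determines what is lost when no such bound is available.

In the MDPs we consider, taking action $a_t$ in state $s_t$ produces a reward $r_t\in[0,1]$ with mean $r(s_t,a_t)$ and a next state with law $p_{s_t,a_t}$. Let $\pi$ be a stationary policy, possibly randomized, with mean reward $r_\pi$ and transition kernel $P_\pi$. For $H\ge1$, we say that $\pi$ has *span at most $H$* if the Poisson equation
$$g_\pi+b_\pi=r_\pi+P_\pi b_\pi$$
holds for a constant gain $g_\pi$ and a bias function $b_\pi$ with values in $[0,H]$. In a finite MDP, every policy whose gain does not depend on the initial state has a finite span. For a known horizon $T$, the regret against the benchmark $\pi$ is
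$$R_T(\pi)=Tg_\pi-\mathbb E\Big[\sum_{t=1}^T r_t\Big].$$

We consider two settings.

- In the **policy advice** setting [2], the learner receives $K$ policies, follows one of them at each step, and observes only the rewards. The state space is arbitrary. The benchmark is one of the $K$ policies, and nothing is assumed about the others.
- In the **tabular** setting, there are $S$ observed states and $A$ actions. The mean rewards are known and the transitions are not. The benchmark is any stationary policy with finite span, and the MDP need not be communicating.

Tuynman, Degenne and Kaufmann [18] proved that the span of the optimal policy cannot be estimated. Their reason is that a fast policy and a slow one may have almost the same gain, so that the data do not reveal whose span matters. Later work got around this obstacle at no cost in the leading term [5, 19, 22]. With a generative model, one can even compete with all policies at once, each at the rate given by the square root of its own span [22]. For policy advice, by contrast, we know of no earlier bound of the form $\mathrm{poly}(H)\sqrt T$ without prior knowledge. Can an online learner that is not told the span of its benchmark do as well as one that is? If not, what is the best it can do?

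**Contributions.** In Section 3, we turn the near tie of [18] into a regret lower bound, which answers the first question negatively in both settings. The loss affects the leading term. In Section 4, we answer the second question for policy advice: a one-parameter family of algorithms dominates every learner up to a universal constant, for all spans simultaneously. We also show that the loss disappears if $H$ is replaced by the largest span in the list, a quantity that ties do not affect. In Section 5, we match the tabular lower bound, up to logarithmic factors and for large enough $T$, with an optimistic algorithm that subtracts the empirical variance from its values.

## 2 Related work

Three different spans appear in the literature. The first is the span $H$ of the benchmark. The second, for policy advice, is the largest span $\overline H$ among the $K$ policies. The third, for weakly communicating MDPs, is the span $H^\star$ of the optimal bias function. Both $\overline H$ and $H^\star$ can be arbitrarily larger than $H$, even when the benchmark has optimal gain. Table 1 compares the bounds.

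*Table 1: Leading terms of regret bounds.*

| Reference | Regret | Setting | Prior knowledge |
|---|---|---|---|
| [2] | $\widetilde O(f(T)\sqrt{KT})$ once $f(T)\ge H$ | advice | none |
| [20] | $\widetilde O(\sqrt{H^\star SAT})$ | tabular | $H^\star$ |
| [5, 19] | $\widetilde O(\sqrt{H^\star SAT})$ | tabular | none |
| Theorem 2 | $O(\sqrt{HKT})$ | advice | $H$ |
| Theorem 2 | $O(H\sqrt{KT})$ | advice | none |
| Theorem 3 | $\widetilde O(\sqrt{\overline HKT})$ | advice | none |
| Theorem 4 | $\widetilde O(\sqrt{HSAT})$ | tabular | $H$ |
| Theorem 4 | $\widetilde O(H\sqrt{SAT})$ | tabular | none |

The closest work on policy advice is that of Azar, Lazaric and Brunskill [2], who replace $H$ by an increasing guess $f(T)$. A logarithmic guess gives a guarantee only when $T$ is exponential in $H$, and a polynomial guess loses the $\sqrt T$ rate. Hira et al. [10] study a related model of bandits with hidden states. They also use a diverging guess when the span is unknown, and they obtain worst-case regret $O(\sqrt{T\log T})$ when the largest span is known.

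In the tabular setting, REGAL [4] and SCAL [8] exploit a known bound on $H^\star$. Boone and Zhang [5] reach the minimax rate without such a bound. Zamir, Zurek and Chen [19] reduce the additive term to $\widetilde O((H^\star)^2S^3A)$, and show that an additive cost of order $(H^\star)^2SA$ is necessary without prior knowledge. These upper bounds become vacuous when $H^\star$ is huge, even if a good policy with small span exists. The oracle inequality of Zurek and Chen [22] covers that situation, but it requires a generative model. Our tabular bound covers it online. It has a smaller leading term than [5, 19] when some gain-optimal policy has span $H\ll\sqrt{H^\star}$, and it does not replace their bounds otherwise.

Product-form trade-offs between regret guarantees are known for bandits without state [9, 13]. Our lower bound follows the pattern of Lattimore [13].

## 3 On the hardness of adapting to $H$

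We describe a learner by its worst-case regret at each span.

**Definition 1.** Fix $T$ and either $K$ or $(S,A)$. The *profile* $\mathcal R(H)$ of a learner is the supremum of $R_T(\pi)$ over all instances, initial states and benchmarks $\pi$ with span at most $H$.

A profile is nondecreasing. The next theorem shows that keeping it low at $1$ forces it to grow linearly in $H$.

**Theorem 1.** There is a universal constant $c\in(0,1)$ such that the following holds for every learner, every $T\ge1$ and every $H\ge2$. In the policy advice setting with $K\ge2$,
$$\mathcal R(H)\ge cT\min\Big\{1,\frac{HK}{\mathcal R(1)}\Big\}.$$
In the tabular setting with $S$ even and $A\ge2$,
$$\mathcal R(H)\ge cT\min\Big\{1,\frac HS,\frac{HSA}{\mathcal R(1)}\Big\}.$$
Both bounds remain true if states are observed and the profile counts only communicating MDPs with unichain, gain-optimal benchmarks.

**Sketch of proof.** As in [18, Theorem 1], we put a fast policy in a near tie with slow ones. We also make the tie expensive to break, by giving the slow policies the two-state dynamics of [11].

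| State | Safe action | Risky action |
|---|---|---|
| $x$ | reward $1/2$, stay | reward $0$, move to $y$ with probability $(1\pm\eta)/H$ |
| $y$ | reward $1/2$, move to $x$ | reward $1$, move to $x$ with probability $1/H$ |

If every risky action has the minus sign, the safe policy is optimal and its bias is zero. Testing one sign takes about $H/\eta^2$ steps and costs about $H/\eta$ in regret. A learner with budget $\mathcal R(1)$ therefore cannot test all signs when $\eta$ is a small multiple of $HK/\mathcal R(1)$. Flipping an untested sign creates an optimal policy with span at most $H$, against which the learner loses about $\eta T$. The full proof is in Appendix A.

In particular, $\mathcal R(1)=O(\sqrt{KT})$ implies $\mathcal R(H)=\Omega(\min\{T,H\sqrt{KT}\})$. Using $\mathcal R(1)\le\mathcal R(H)$, we also get
$$\mathcal R(H)\ge c\min\{T,\sqrt{HKT}\}\tag{1}$$
for every learner, including one tuned for $H$. Theorem 1 does not conflict with [5, 19], because $H^\star$ is of order $H$ on both sides of the tie.

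## 4 Optimal algorithms for policy advice

### 4.1 Matching the trade-off

Our first algorithm gives each policy an initial credit and then follows the leader.

> **Algorithm 1: Leader With Credit.** The input is an integer $\ell\ge1$.
>
> Divide time into blocks of $\ell$ steps. At the start of a block, let $N_i$ be the number of steps spent so far with policy $i$, and let $Z_i$ be the reward collected in those steps. For the whole block, follow a policy that maximizes the index $(Z_i+4\ell)/N_i$. The index is infinite if $N_i=0$.

**Theorem 2.** For every $T$, every $H\ge1$ and every policy $\pi$ in the list with span at most $H$, Algorithm 1 satisfies
$$R_T(\pi)\le5K\ell+\frac{2HT}{\ell}.$$

**Sketch of proof.** The smallest index that $\pi$ ever has is at least $g_\pi-2H/\ell$ in expectation. Any policy is selected only when its own index is at least that large. Its total reward therefore falls short of this level by at most its credit plus one block. This second step is deterministic, so it needs no assumption on the other policies. See Appendix B.2.

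Bonuses of order $1/N$ appear in [12], and related accounting arguments are used in regret balancing [1] and in the analysis of MOSS [14, Chapter 9].

For $T\ge K$, the choice $\ell=\lceil\sqrt{T/K}\rceil$ gives $R_T(\pi)\le12H\sqrt{KT}$ with no prior knowledge. If $H$ is known, $\ell=\lceil\sqrt{HT/K}\rceil$ gives $12\sqrt{HKT}$, which matches (1). More generally, no learner improves on this family by more than a constant.

**Corollary 1.** Let $T\ge K\ge2$. For every learner with profile $\mathcal R$, there is an $\ell$ for which the profile of Algorithm 1 is at most $C\,\mathcal R(H)$ for all $H\ge2$. The constant $C$ is universal.

*Proof.* Take $\ell=\max\{1,\lceil\mathcal R(1)/K\rceil\}$. Then $K\ell\le\mathcal R(1)+K\le(1+1/c)\mathcal R(H)$ by (1). Theorem 1 gives $\min\{T,HT/\ell\}\le\mathcal R(H)/c$. Since regret never exceeds $T$, the claim follows from Theorem 2. ∎

### 4.2 Adapting to the largest span

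Tuynman et al. [18] respond to their hardness result by replacing the span with a larger quantity, the diameter, that the data can control. For policy advice, $\overline H$ plays a similar role. We do not estimate it directly. Instead, we measure the fluctuations of the observed rewards.

Let $w=\sqrt{T/K}$ and $\iota=\log(6T^4)$. Given the rewards of $n$ consecutive steps of one policy and a candidate gain $u$, put $X_t(u)=\sum_{i\le t}(r_i-u)$. Define crossing times by $\tau_0=0$ and
$$\tau_{j+1}=\min\{t\in(\tau_j,n]:|X_t(u)-X_{\tau_j}(u)|\ge w\},\qquad\min\emptyset=\infty.$$
Let $J(u)$ be the number of $j\ge1$ with $\tau_j\le n$, and set
$$I=\Big\{u\in[0,1]:|X_n(u)|\le6w\sqrt{(J(u)+1)\iota}\Big\}.\tag{2}$$
If this set is empty, we replace it by $[0,1]$. Counting crossings is a classical way to measure quadratic variation. Variance-adaptive intervals under a loose mixing bound were previously obtained for reversible chains in [6].

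> **Algorithm 2: Crossing Elimination.**
>
> For $n=1,2,4,\dots$, run each remaining policy for $n$ consecutive steps and compute its set (2) from that run. Then discard every policy whose set has a supremum smaller than the infimum of another set. Stop after $T$ steps.

**Theorem 3.** Let $T\ge2$. If all $K$ policies have span at most $\overline H$, then against each of them Algorithm 2 satisfies
$$R_T(\pi)=O\Big(\sqrt{\overline HKT}\,\log T+K\overline H^2\log^2T\Big).$$

The proof is in Appendix B.3. All $K$ policies in the instances behind (1) have span at most $H$, so the leading term is optimal up to the logarithm.

## 5 An algorithm for the tabular setting

Applying Algorithm 1 to all deterministic policies would give a bound exponential in $S$. We start instead from the principle behind the stopping rule of [18, Theorem 5], which goes back to [16, Theorem 8.5.5]. If an arbitrary vector $b$ satisfies $u+b(s)\le\max_a\{r(s,a)+p_{s,a}b\}$ in every state, then its greedy policy has gain at least $u$. This certificate involves no span bound on the MDP.

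Such a certificate may, however, point to a slow policy whose gain is expensive to check. We therefore charge it for its variance. The algorithm combines this variance penalization [15, 22] with the span truncation of [8].

Fix $\ell>0$, and put $\Lambda=\ell/(48S)$ and $\iota=\log(8SAT^3)$. Let $N_{s,a}$ be the number of visits to $(s,a)$, or $1$ if there are none. Let $\hat p_{s,a}$ be the empirical transition law, chosen arbitrarily for unvisited pairs. Define
$$\widehat Q_b(s,a)=r(s,a)+\hat p_{s,a}b-\frac{\mathrm{Var}_{\hat p_{s,a}}(b)}{\ell}+\frac{\ell\iota}{N_{s,a}}.$$

**Definition 2.** A *certificate at level $u$* is a vector $b\in[0,\Lambda]^S$ such that $u+b(s)\le\max_a\widehat Q_b(s,a)$ for all $s$.

The zero vector is a certificate at level $0$. Appendix C shows that a level with a certificate has a componentwise greatest one.

> **Algorithm 3: Penalized Certificates.** The input is $\ell>0$.
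>
> At the start of an episode, update $N$ and $\hat p$. Let $u$ be the largest level in $\{0,1/T,\dots,1\}$ that has a certificate, and let $b$ be its greatest certificate. Play $a_t\in\arg\max_a\widehat Q_b(s_t,a)$ until some visit count reaches one of the values $1,2,4,\dots$. Then start a new episode.

**Theorem 4.** In every MDP with $S$ states and $A$ actions, and for every policy $\pi$ with span at most $H$, where $1\le H\le\ell/(96S)$, Algorithm 3 satisfies
$$R_T(\pi)\le360\,\ell SA\iota^2+\frac{12HT}{\ell}.$$

**Sketch of proof.** A convex transform of $b_\pi$ pays for its own variance penalty, which keeps the level near or above $g_\pi-12H/\ell$. The penalty then appears with a negative sign in the regret, where it absorbs both the transition noise and the estimation error. To avoid an extra factor $S$, we compare $b$ with a deterministic vector and bound the variance of the difference, following [3, 19, 21]. The optimal bias cannot serve as that vector, since its span is uncontrolled. We use one truncated fixed point for each level instead. The full proof is in Appendix C.

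With $\ell=\sqrt{T/(SA)}/\iota$, the condition on $H$ fails only if $T<96^2H^2S^3A\iota^2$. Hence, without prior knowledge and for all benchmarks simultaneously,
$$R_T(\pi)=\widetilde O\big(H\sqrt{SAT}+H^2S^3A\big).$$
If $H$ is known, $\ell=\max\{96SH,\sqrt{HT/(SA)}/\iota\}$ gives $\widetilde O(\sqrt{HSAT}+HS^2A)$.

Corollary 1 also has a tabular counterpart. Given any learner, take $\ell=\mathcal R(1)/(SA)$. By Theorems 1 and 4, Algorithm 3 then has profile $O(\iota^2\mathcal R(H))$ throughout the range $2\le H\le\mathcal R(1)/(96S^2A)$.

## 6 Conclusion and perspective

A near tie between a fast and a slow policy prevents the estimation of the span. We showed that it also prevents adaptation to the span of the benchmark when exploration is paid for in regret. For policy advice, the resulting trade-off is determined up to universal constants, and the loss can be avoided when it is the largest span in the list that is measured.

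The tabular characterization is less complete. It holds up to logarithmic factors and only for $H\le\ell/(96S)$. For larger spans, a gap of order at most $S$ remains between our bounds. We have also not analyzed the running time of Algorithm 3. Closing that gap, and extending penalized certificates to function approximation, are natural next steps.

## A Proof of Theorem 1

One construction covers both settings. Take $n=1$ and $A=K$ for policy advice, and $n=S/2$ in the tabular setting. Let $m=n(A-1)$ and $B=\mathcal R(1)\ge0$. With the convention $1/0=\infty$, put
$$\eta=\min\Big\{\frac12,\ \frac{2H}{n},\ \frac{mH}{1600B}\Big\}.$$

**The instances.** The states are $x_i$ and $y_i$ for $i\in\mathbb Z/n\mathbb Z$, and the initial state is $x_1$.

- Action $0$ has reward $1/2$. It moves $x_i$ to $x_{i+1}$ and $y_i$ to $x_i$.
- In $y_i$, any other action has reward $1$. It moves to $x_i$ with probability $1/H$ and stays otherwise.
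- In $x_i$, any other action has reward $0$. It moves to $y_i$ with probability $(1-\eta)/H$ and stays otherwise.

This defines $\mathcal M_0$. For each of the $m$ pairs $j=(x_i,a)$ with $a\ne0$, the MDP $\mathcal M_j$ raises the transition probability of that pair to $(1+\eta)/H$. All these MDPs are communicating.

Let $\pi_0$ always play $0$. For $j=(x_i,a)$, let $\pi_j$ play $a$ in $x_i$ and $y_i$, and $0$ elsewhere. These policies are unichain, and for $n=1$ they form the advice list.

The policy $\pi_0$ has gain $1/2$ and zero bias. In $\mathcal M_j$, the gain of $\pi_j$ is $g=(1+\eta)/(2+\eta)$, so $\eta/5\le g-1/2\le\eta/4$. Its Poisson equation is solved by the values $0$ at $x_i$, $H/(2+\eta)$ at $y_i$, and $-k(g-1/2)$ at any other state, where $k\le n$ is the number of steps from that state to $x_i$. Its span is therefore at most $H/2+n\eta/4\le H$.

The policy $\pi_j$ is gain-optimal in $\mathcal M_j$. Indeed, the function $b$ equal to $0$ on every $x$-state and to $H/(2+\eta)$ on every $y$-state satisfies $r(s,a)+p_{s,a}b-b(s)\le g$ for all $(s,a)$.

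**Regret in terms of counts.** Let $f$ equal $0$ on the $x$-states and $H/2$ on the $y$-states. Consider the quantity
$$r(s,a)+p_{s,a}f-f(s)-1/2.$$
It equals $\eta/2$ at the modified pair, if there is one. It equals $-\eta/2$ at every other pair $(x_i,a)$ with $a\ne0$, and it is nonpositive elsewhere. In particular, $\pi_0$ is gain-optimal in $\mathcal M_0$.

Let $N_j$ count the plays of pair $j$, and let $\mathbb E_j$ denote expectation in $\mathcal M_j$. Summing along the trajectory and using $f(s_{T+1})\ge f(s_1)$, we obtain
$$B\ge\frac\eta2\sum_{j\ne0}\mathbb E_0N_j,\qquad\qquad\mathcal R(H)\ge\frac{\eta T}5-\frac\eta2\,\mathbb E_jN_j\quad\text{for each }j\ne0.\tag{3}$$

**Change of measure.** Choose $j$ to minimize $\mathbb E_0N_j$, so that $\mathbb E_0N_j\le2B/(\eta m)$. If $\mathbb E_0N_j>T/10$, then (3) gives $\mathcal R(H)\ge B>\eta T/20$.

Suppose instead that $\mathbb E_0N_j\le T/10$. Bernoulli laws satisfy $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, and here $1/H\le(1+\eta)/H\le3/4$. By the chain rule, the laws of the history satisfy
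$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\mathbb E_0N_j\cdot\frac{16\eta^2}{H}\le\frac{32B\eta}{mH}\le\frac1{50}.$$
Pinsker's inequality gives $\mathbb E_jN_j\le\mathbb E_0N_j+T/10\le T/5$, and (3) yields $\mathcal R(H)\ge\eta T/10$.

In both cases $\mathcal R(H)\ge\eta T/20$. The theorem follows because $m\ge K/2$ for policy advice and $m\ge SA/4$ in the tabular setting. ∎

## B Complements for Section 4

### B.1 Fluctuations of one policy

**Lemma 1.** Let $\pi$ have span at most $H$, and follow it for $m$ steps from any state. Put
$$\xi_t=r_t-g_\pi+b_\pi(s_{t+1})-b_\pi(s_t),\qquad D=\sum_{t\le m}\xi_t,\qquad X=\sum_{t\le m}(r_t-g_\pi).$$
Then $(\xi_t)$ is a martingale difference sequence, $|X-D|\le H$, and $\mathbb ED^2\le H^2+3Hm$. Moreover, for $\iota\ge1$ and $v=48H\iota$,
$$\mathbb P\big(|X|>\sqrt{vm}+v\big)\le2e^{-\iota}.$$

*Proof.* The first two claims follow from the Poisson equation and telescoping. Write $b_t=b_\pi(s_t)$. Since $|r_t-g_\pi|\le1$,
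$$(b_t+\xi_t)^2=(b_{t+1}+r_t-g_\pi)^2\le b_{t+1}^2+3H.$$
Summing gives
$$\sum_t\xi_t^2\le H^2+3Hm-2\sum_tb_t\xi_t.\tag{4}$$
Taking expectations bounds $\mathbb ED^2$.

Now let $|\lambda|\le1/(8H)$ and $\theta_t=\lambda-8\lambda^2b_t$. Then $|\theta_t|\le2|\lambda|$, and $|\theta_t\xi_t|\le1/2$ because $|\xi_t|\le2H$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and then (4),
$$\log\prod_t(1+\theta_t\xi_t)\ge\sum_t\theta_t\xi_t-4\lambda^2\sum_t\xi_t^2\ge\lambda D-4\lambda^2(H^2+3Hm).$$
The product has mean one, so $\mathbb Ee^{\lambda D}\le e^{4\lambda^2(H^2+3Hm)}$. By Chernoff's bound, with probability at least $1-2e^{-\iota}$,
$$|D|\le4\sqrt{(H^2+3Hm)\iota}+16H\iota.$$
On this event, $|X|\le\sqrt{48H\iota m}+21H\iota$. ∎

### B.2 Proof of Theorem 2

If $H>\ell$, the bound exceeds $T$, so assume $H\le\ell$. Let the algorithm run forever. Denote by $D_k$ the variable $D$ of Lemma 1 for the $k$-th block given to $\pi$, and put $M_k=(D_1+\dots+D_k)/\ell$. Conditionally on the past, $D_k/\ell$ has mean zero, variance at most $4H/\ell$, and absolute value at most $2$.

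For $\lambda>0$, Bennett's bound on the moment generating function gives
$$\log\mathbb E\big[e^{-\lambda D_k/\ell}\mid\text{past}\big]\le\frac H\ell\big(e^{2\lambda}-1-2\lambda\big)\le\lambda\,\frac H\ell\big(e^{2\lambda}-1\big).$$
The last step uses $e^z-1-z\le z(e^z-1)/2$ for $z\ge0$.

Given $x>0$, choose $\lambda$ so that $e^{2\lambda}=1+x\ell/H$. Then $\exp(\lambda(-M_k-kx))$, held constant during the blocks of other policies, is a supermartingale. Define
$$\zeta=\max\Big\{0,\ \sup_k\frac{-M_k-4}{k}\Big\},$$
where $k$ ranges over the blocks that $\pi$ receives. Ville's inequality gives
$$\mathbb P(\zeta>x)\le e^{-4\lambda}=(1+x\ell/H)^{-2}.$$
Integrating over $x$ yields $\mathbb E\zeta\le H/\ell$.

By Lemma 1, the index of $\pi$ after $k$ of its blocks is at least $g_\pi-H/\ell+(M_k+4)/k$. It is therefore always at least $u:=g_\pi-H/\ell-\zeta$, and $u\le1$.

Consider a policy $i$ that is used during the first $T$ steps. At the start of its last block in that period, its index is at least $u$, so $Z_i\ge uN_i-4\ell$. This block adds at most $\ell$ steps and a nonnegative reward. Hence $Z_i\ge uN_i-5\ell$ at time $T$. Summing over $i$ gives $\sum_{t\le T}r_t\ge uT-5K\ell$, and taking expectations completes the proof. ∎

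### B.3 Proof of Theorem 3

Let $v=48\overline H\iota$. If $w<3v$, then $T<9Kv^2$ and the claim is immediate. Assume $w\ge3v$.

**Lemma 2.** Consider a run of length $n\le T$ of a policy with gain $g$. With probability at least $1-6T^2e^{-\iota}$, the set (2) contains $g$, and all its elements are within
$$\rho(n)=\frac{38\sqrt{\iota vn}+122\,\iota w}{n}$$
of $g$.

*Proof.* Sample the martingale $\sum_{i\le t}\xi_i$ at the times $\tau_j\wedge n$ associated with $u=g$. The result is a martingale with increments bounded by $w+1+\overline H\le3w$. By Azuma's inequality, its $j$-th value is at most $3w\sqrt{2j\iota}$ in absolute value for all $j\le n+1$, except with probability $2(n+1)e^{-\iota}$. Taking $j=J(g)+1$ gives
$$|X_n(g)|\le3w\sqrt{2(J(g)+1)\iota}+\overline H\le6w\sqrt{(J(g)+1)\iota}.$$
Thus $g\in I$.

By Lemma 1, except with probability $2n^2e^{-\iota}$,
$$|X_{t'}(g)-X_t(g)|\le\sqrt{v(t'-t)}+v\qquad\text{for all }0\le t<t'\le n.$$
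Take $u\in I$, and put $\eta=|u-g|$ and $z=\eta n$. A completed crossing of length $m$ satisfies $w\le\eta m+\sqrt{vm}+w/3$. Hence $\eta m\ge w/3$ or $vm\ge w^2/9$. Summing over crossings gives $J(u)\le3z/w+9vn/w^2$. Since $z\le|X_n(g)|+|X_n(u)|$,
$$z\le\sqrt{vn}+v+6\sqrt{\iota(3wz+9vn+w^2)}\le\frac z2+19\sqrt{\iota vn}+61\,\iota w.$$
This is equivalent to $\eta\le\rho(n)$. ∎

There are at most $T$ runs, so Lemma 2 holds for all completed runs with probability at least $1-1/T$. On this event, a policy of largest gain is never discarded. A policy whose gain is smaller by $\Delta_i$ survives the phase of length $n$ only if $\Delta_i\le2\rho(n)$.

If the last run of policy $i$ belongs to the phase of length $2n$, its total number of steps satisfies $n\le N_i\le4n$. Therefore
$$\Delta_iN_i\le8n\rho(n)=O\big(\sqrt{\iota vN_i}+\iota w\big).$$
If its last run belongs to the first phase, then $\Delta_iN_i\le1$. By Cauchy–Schwarz,
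$$\mathbb E\sum_i\Delta_iN_i=O\big(\sqrt{\iota vKT}+\iota Kw\big)=O\big(\iota\sqrt{\overline HKT}\big).$$
By the Poisson equation, the regret exceeds this quantity by at most $\overline H$ per run. There are at most $K(1+\log_2T)$ runs and $\overline H\le w$, so this adds $O(\iota\sqrt{KT})$. ∎

## C Complements for Section 5

This appendix proves Theorem 4. For a given pair $(s,a)$, we abbreviate the true and empirical transition laws by $p$ and $\hat p$, and the corresponding variances by $V$ and $\widehat V$. We also write
$$\omega=\frac{\ell\iota}{N_{s,a}},\qquad\mathsf h^2=\sum_y\big(\sqrt{\hat p(y)}-\sqrt{p(y)}\big)^2.$$

### C.1 Reference vectors and concentration

Define a true counterpart of $\widehat Q$, with a larger penalty and no bonus:
$$Q_b(s,a)=r(s,a)+pb-3V(b)/\ell.$$
For $\kappa\in\{1,3\}$ and a probability vector $q$, the derivative of $qb-\kappa\mathrm{Var}_q(b)/\ell$ with respect to $b(y)$ is
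$$q(y)\big(1-2\kappa(b(y)-qb)/\ell\big).$$
This is nonnegative on $[0,\Lambda]^S$, so $Q_b$ and $\widehat Q_b$ are nondecreasing in $b$. The certificates at a given level thus form a compact set that is stable under componentwise maximum. When this set is nonempty, it has a greatest element.

For each level $u$ in the grid, let $f_u$ be the greatest fixed point on $[0,\Lambda]^S$ of the monotone map
$$f\mapsto\mathrm{clip}_{[0,\Lambda]}\big(\max_aQ_f(\cdot,a)-u\big).$$
By Tarski's theorem [17], $f_u$ exists and dominates every vector that lies below its own image. These $T+1$ vectors do not depend on the data.

Apply facts (F1) and (F2) of Appendix D to all pairs, levels and sample sizes. Except with probability $3SAT(T+1)e^{-\iota}$, in every episode and at every pair,
$$|(\hat p-p)f_u|\le\sqrt{2\omega V(f_u)/\ell}+\omega/48\quad\text{for all }u,\qquad\quad\Lambda\mathsf h^2\le\omega/48.\tag{5}$$
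Both inequalities hold trivially at unvisited pairs, since $\iota\ge2$. We work on this event.

### C.2 Optimism

**Lemma 3.** In every episode, the chosen level and certificate satisfy $b\ge f_u$ and $u\ge g_\pi-12H/\ell-1/T$.

*Proof.* Let $f$ be any reference vector. By (5) and Lemma 4,
$$(\hat p-p)f\ge-\frac{V(f)}\ell-\frac\omega2-\frac\omega{48},\qquad\frac{\widehat V(f)}\ell\le\frac{2V(f)}\ell+\frac\omega{48}.$$
It follows that $\widehat Q_f\ge Q_f$.

At a state where $f_u(s)>b(s)$, we have $f_u(s)>0$, and so
$$u+f_u(s)\le\max_aQ_{f_u}(s,a)\le\max_a\widehat Q_{f_u}(s,a).$$
By monotonicity, $\max\{b,f_u\}$ is a certificate at level $u$. Since $b$ is the greatest one, $b\ge f_u$.

For the second claim, put $\varphi=b_\pi+6b_\pi^2/\ell$. Since $H\le\ell/(96S)$, we have $0\le\varphi\le2H\le\Lambda$. The map $x\mapsto x+6x^2/\ell$ is $9/8$-Lipschitz on $[0,H]$. Writing $V_\pi$ for the variance under $P_\pi$, this gives $V_\pi(\varphi)\le2V_\pi(b_\pi)$.

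The Poisson equation gives $|P_\pi b_\pi-b_\pi|\le1$, and hence $P_\pi b_\pi^2-b_\pi^2\ge V_\pi(b_\pi)-2H$. Therefore
$$r_\pi+P_\pi\varphi-\frac{3V_\pi(\varphi)}\ell-\varphi\ge g_\pi-\frac{12H}\ell.$$
The variance under a mixture is at least the average of the variances. Thus $u'+\varphi\le\max_aQ_\varphi(\cdot,a)$ for every grid level $u'\le g_\pi-12H/\ell$.

This implies $\varphi\le f_{u'}$, and then $\max_aQ_{f_{u'}}(\cdot,a)-u'\ge\varphi\ge0$. The lower clipping is therefore inactive, so
$$u'+f_{u'}\le\max_aQ_{f_{u'}}(\cdot,a)\le\max_a\widehat Q_{f_{u'}}(\cdot,a).$$
Every such level $u'$ has a certificate. Together with $u\ge0$, this proves the claim. ∎

### C.3 The learner earns its level

At time $t$, let $(u,b)$ be the current level and certificate. Put $f=f_u$ and $d=b-f$, so that $d\in[0,\Lambda]^S$ by Lemma 3. All one-step quantities below are evaluated at $(s_t,a_t)$, and $r$ denotes the mean reward. Set
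$$\alpha=V(b)/\ell,\qquad\gamma=V(d)/\Lambda,\qquad\epsilon=3\sqrt{\omega(\alpha+\gamma)}+\omega.$$

**One-step inequalities.** Since $V(f)\le2V(b)+2V(d)$, we have $V(f)/\ell\le2\alpha+\gamma/24$. Applying (5) to $f$ and Lemma 4 to $d$,
$$(\hat p-p)b\le2\sqrt{\omega(\alpha+\gamma)}+\frac\omega{48}+\sqrt{\omega\gamma}+\frac\omega{48}\le\epsilon.$$
Lemma 4 also gives $\widehat V(b)/\ell\ge\alpha/2-\omega$. Since $b$ is a certificate and $a_t$ is greedy,
$$u-r\le pb-b(s_t)+\epsilon-\frac\alpha2+2\omega.\tag{6}$$

We claim that
$$d(s_t)-pd\le\epsilon+2\omega+6\alpha+\frac\gamma8.\tag{7}$$
If $f(s_t)=\Lambda$, then $d(s_t)=0$ and (7) is clear. Otherwise $f(s_t)\ge r+pf-3V(f)/\ell-u$, and combining this with (6) gives (7).

The right side of (7) is nonnegative, and $0\le d(s_t)+pd\le2\Lambda$. Writing $V(d)=p(d^2)-d(s_t)^2+d(s_t)^2-(pd)^2$, we obtain
$$\gamma\le\frac{p(d^2)-d(s_t)^2}{\Lambda}+2\epsilon+4\omega+12\alpha+\frac\gamma4.\tag{8}$$

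**Summation.** Let $\Sigma_\alpha,\Sigma_\gamma,\Sigma_\epsilon$ be the sums of $\alpha,\gamma,\epsilon$ over $t\le T$, and put $W=\ell SA\iota^2$. There are at most $1+SA(1+\log_2T)\le SA\iota$ episodes. At the $i$-th visit to a pair, the count used by the algorithm is at least $i/2$. Therefore
$$\sum_t\omega\le2\ell\iota SA(1+\log T)\le W.$$

Apply (F3) to the increments $pb-b(s_{t+1})$ with $\lambda=1/(4\ell)$. Apply it also to $(p(d^2)-d(s_{t+1})^2)/\Lambda$ with $\lambda=1/(16\Lambda)$. Whether or not (5) holds, both sequences are bounded by $\Lambda$, and their conditional variances are at most $\ell\alpha$ and $4\Lambda\gamma$ respectively. Telescoping costs at most $\Lambda$ per episode. Thus, except with probability $2e^{-\iota}$,
$$\sum_t\big(pb-b(s_t)\big)\le\frac{\Sigma_\alpha}4+4\ell\iota+\Lambda SA\iota\le\frac{\Sigma_\alpha}4+3W,\tag{9}$$
$$\sum_t\frac{p(d^2)-d(s_t)^2}{\Lambda}\le\frac{\Sigma_\gamma}4+16\Lambda\iota+\Lambda SA\iota\le\frac{\Sigma_\gamma}4+\frac W2.\tag{10}$$

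Summing (8) and using (10) gives
$$\Sigma_\gamma\le24\Sigma_\alpha+4\Sigma_\epsilon+9W.$$
By Cauchy–Schwarz,
$$\Sigma_\epsilon\le3\sqrt{W(\Sigma_\alpha+\Sigma_\gamma)}+W\le\frac{\Sigma_\alpha+\Sigma_\gamma}{150}+339W.$$
Together, these two inequalities give $\Sigma_\epsilon\le\Sigma_\alpha/4+350W$. We now sum (6) and use (9). The terms in $\Sigma_\alpha$ cancel, leaving
$$\sum_t(u-r)\le355W.$$

By Lemma 3,
$$Tg_\pi-\sum_tr(s_t,a_t)\le355W+\frac{12HT}\ell+1.$$
The total failure probability is at most $(3SAT(T+1)+2)e^{-\iota}\le1/T$, which adds at most $1$ to the expected regret. Since $\ell\ge96S$, we have $W\ge1$, and Theorem 4 follows. ∎

## D Auxiliary results

Let $\hat p$ be the empirical law of $n$ independent samples from a law $p$ on $S$ points. We use three standard facts.

**(F1) Bernstein's inequality.** For a fixed $f\in[0,\Lambda]^S$, with probability at least $1-2e^{-\iota}$,
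$$|(\hat p-p)f|\le\sqrt{2V(f)\iota/n}+\Lambda\iota/n.$$

**(F2) Method of types** [7, Theorem 11.2.1]. For all $x>0$, $\mathbb P(n\,\mathrm{KL}(\hat p,p)>x)\le(n+1)^Se^{-x}$. Since $\mathsf h^2\le\mathrm{KL}(\hat p,p)$, it follows that $\mathbb P(\mathsf h^2>S\iota/n)\le(n+1)e^{-\iota}$.

**(F3) A Freedman-type inequality.** Let $Y_t\le\Lambda$ be martingale differences, and let $0<\lambda\le1/\Lambda$. With probability at least $1-e^{-\iota}$,
$$\sum_{t\le T}Y_t\le\lambda\sum_{t\le T}\mathbb E[Y_t^2\mid\text{past}]+\frac\iota\lambda.$$
This follows from Markov's inequality and the bound $e^z\le1+z+z^2$ for $z\le1$.

The last lemma is a standard consequence of closeness in Hellinger distance.

**Lemma 4.** For any two laws $p,\hat p$ and any $f\in[0,\Lambda]^S$,
$$|(\hat p-p)f|\le2\mathsf h\sqrt{V(f)}+\Lambda\mathsf h^2,$$
$$\widehat V(f)\le2V(f)+2\Lambda^2\mathsf h^2,\qquad V(f)\le2\widehat V(f)+2\Lambda^2\mathsf h^2.$$

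*Proof.* Componentwise, $\hat p-p=2\sqrt p\,(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$. Multiplying by $f-pf$, summing, and applying Cauchy–Schwarz gives the first inequality. For the second, use $\widehat V(f)\le\hat p\big((f-pf)^2\big)$ and $\hat p\le2p+2(\sqrt{\hat p}-\sqrt p)^2$. The third follows by symmetry. ∎
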